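# Counting the Critical Points of Neural Networks and Neural ODEs via Topological Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuehn and Kuntz proved that non-augmented multilayer perceptrons and neural ODEs have no critical points, while augmented ones are Morse functions for almost all weights. We ask how fast an augmented network creates critical points when its hidden dynamics is fixed and its depth grows. For smooth weight-tied multilayer perceptrons and for autonomous or time-periodic neural ODEs with a trapping region, the rate is the topological entropy of the hidden dynamics. For every input layer and almost every readout, the exponential growth rate of the number of critical points is at most the entropy, and this bound is sharp. The mean number of critical points, summed over the augmented input dimensions, grows at exactly this rate. The formula holds in every dimension and needs no hyperbolicity. Its main ingredient is a topological inequality showing that linear readouts detect the folding of the input space. We also obtain a lower bound on the depth needed for uniform approximation.

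**Keywords:** neural ODEs, multilayer perceptrons, Morse functions, topological entropy, persistent homology

## 1 Introduction

A scalar neural ODE places its input $x\in\mathbb R^n$ in a phase space $\mathbb R^m$ by an affine map, transports it by a flow, and applies an affine readout. A multilayer perceptron (MLP) of constant hidden width $m$ has the same structure, with a composition of layers in place of the flow. Kuehn and Kuntz [18], building on Kurochkin [19], found a dichotomy for both models when the weight matrices have full rank. If $m\le n$, the input-output map has no critical point. If $m>n$, the architecture is called augmented, and critical points may occur but are non-degenerate for almost all weights. The outlook of [18] calls for estimates of their number.

We study a dynamical question behind such estimates. Fix the hidden dynamics and let the depth tend to infinity. For almost all affine layers, this gives a sequence of Morse functions. *Which invariant of the hidden dynamics governs the number of their critical points?* We show that it is the topological entropy.

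Known upper bounds on the topology of smooth networks come from Pfaffian geometry [3, 12, 21]. They depend on the architecture and the activation function, so they do not distinguish regular from chaotic hidden dynamics. Periodic points and entropy of interval maps have been used to separate depth from width [6, 8]. In dynamical systems, Arnold [2] proved that the topological complexity of intersections with an iterated submanifold grows at most exponentially for almost all parameters. Yomdin [25], Newhouse [23] and Kozlovski [17] identified the entropy of a $C^\infty$ map with the growth rate of volumes. Closest to our result is the barcode entropy of Çineli, Ginzburg and Gürel [10], which counts long bars in Floer homology. It is at most the topological entropy, it detects hyperbolic sets (see also [22]), and it equals the topological entropy on surfaces. Çineli [9] showed that this equality can fail in higher dimensions.

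These results do not determine the growth of critical points, because a network offers only affine input layers and linear readouts. Large volume alone does not force critical points. For example, a cylinder over a long curve has large area, yet almost no linear function has a critical point on it. We overcome this with Theorem 3.5. If the image of the input cube passes through one small ball in $N$ separate sheets, then the sublevel sets of some linear readout have persistent homology of rank proportional to $N$. This forces critical points on some face of the cube, and every face is the input cube of another augmented network.

Section 2 contains the setting and the main theorems, which are proved in Section 3. Section 4 compares MLPs and neural ODEs of small width. The construction of sheets is carried out in Appendix A, and Appendix B states the results we use from smooth ergodic theory.

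## 2 Overview and Results

### 2.1 Growth of the Number of Critical Points

One definition covers both types of network.

**Definition 2.1 (Hidden Map).** Let $m\ge2$. A *hidden map* is an injective $C^\infty$ map $F:\mathbb R^m\to\mathbb R^m$ with everywhere invertible Jacobian, together with a non-empty compact set $\mathcal K$ such that $F(\mathcal K)\subset\operatorname{int}\mathcal K$. We write $h_{\rm top}$ for the topological entropy of $F|_{\mathcal K}$.

There are two main examples.

- **Weight-tied MLPs.** Here $F(a)=\widetilde V\sigma(Va+\beta)+\tilde\beta$, with invertible matrices $V,\widetilde V$ and a smooth component-wise activation whose derivative has no zeros. If $\sigma$ is bounded, every sufficiently large ball serves as $\mathcal K$.
- **Neural ODEs.** Here $F$ is the time-one map of $\dot a=f(t,a)$, where $f$ is smooth, forward complete, and autonomous or $1$-periodic in $t$. Then $F^L$ is the time-$L$ map.

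Let $Q_n=[-1,1]^n$, and let $S\subset\mathbb R^m$ be the unit sphere with its uniform probability measure. A non-zero factor and an output bias do not affect critical points, so we normalize the readout.

**Definition 2.2 (Augmented Network).** For $1\le n<m$, let $\mathbb L_n$ be the bounded open set of *input layers* $\lambda(x)=Wx+b$ with $\operatorname{rank}W=n$ and $\lambda(Q_n)\subset\operatorname{int}\mathcal K$. The network with depth $L\in\mathbb N$, input layer $\lambda\in\mathbb L_n$ and *readout* $\omega\in S$ is
$$\Phi_L^{\lambda,\omega}:Q_n\to\mathbb R,\qquad \Phi_L^{\lambda,\omega}(x)=\omega^\top F^L(\lambda(x)).$$
Let $N_L(\lambda,\omega)$ be its number of critical points in $\operatorname{int}Q_n$, and let $\overline N_{n}(L)$ be the mean of $N_L$ over $\mathbb L_n\times S$. With $\log^+=\max\{\log,0\}$, set
$$\gamma(\lambda,\omega)=\limsup_{L\to\infty}\frac1L\log^+N_L(\lambda,\omega).$$

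The sets $\{N_L\ge k\}$ are $\sigma$-compact, so these functions are measurable.

**Theorem 2.3 (Entropy Formula).** *Every hidden map has the following properties.*

(a) *For every $n<m$, every $\lambda\in\mathbb L_n$ and almost every $\omega\in S$, we have $\gamma(\lambda,\omega)\le h_{\rm top}$.*

(b) *For every $\varepsilon>0$ there are $n<m$ and $\lambda\in\mathbb L_n$ such that $\gamma(\lambda,\omega)\ge h_{\rm top}-\varepsilon$ for a set of readouts of positive measure.*

(c) *The following limit exists and equals the entropy:*
$$\lim_{L\to\infty}\frac1L\log^+\sum_{n=1}^{m-1}\overline N_n(L)=h_{\rm top}.$$

Under a hyperbolicity assumption, the input layer in (b) need not be chosen precisely. All invariant measures below are probability measures on $\mathcal K$. We call an ergodic measure *hyperbolic* if it has no zero Lyapunov exponent or, for an autonomous neural ODE, if the exponent zero is simple.

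**Theorem 2.4 (Hyperbolic Case).** *Let $\mu$ be a hyperbolic measure with entropy $h_\mu>0$ and with $u$ positive Lyapunov exponents, counted with multiplicity. Let $\varepsilon>0$.*

(a) *For some $n\le u$, the inequality $\gamma\ge h_\mu-\varepsilon$ holds on a subset of $\mathbb L_n\times S$ of positive measure.*

(b) *If $u=1$, there is a non-empty open set of $\lambda\in\mathbb L_1$ such that, for each of them and almost every $\omega$,*
$$\liminf_{L\to\infty}\frac1L\log^+N_L(\lambda,\omega)\ge h_\mu-\varepsilon .$$

| | Weight-tied MLP | Autonomous neural ODE |
|---|---|---|
| Non-augmented, full rank | no critical points [18] | no critical points [18] |
| Augmented | growth rate $h_{\rm top}$ of the layer | growth rate $h_{\rm top}$ of the flow |
| Smallest $m$ allowing a positive rate | $m=2$ (Example 4.2) | $m=3$ (Corollary 4.1) |

**Table 1:** Growth of the number of critical points, in the sense of Theorem 2.3.

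### 2.2 Persistent Topology and Approximation

Uniform approximation does not preserve the number of critical points, so we also use a stable count. Homology is singular, with coefficients in $\mathbb Z/2$, and is summed over all degrees.

**Definition 2.5 (Persistent Betti Number).** For a continuous $g:Q_n\to\mathbb R$ and $\delta>0$, let
$$\beta_\delta(g)=\sup_{t\in\mathbb R}\ \operatorname{rank}\bigl(H_*(\{g<t\})\to H_*(\{g<t+\delta\})\bigr).$$

This number is non-increasing in $\delta$. If $\|g-g'\|_\infty\le\delta/4$, then
$$\{g<t\}\subset\{g'<t+\delta/4\}\subset\{g'<t+3\delta/4\}\subset\{g<t+\delta\},$$
and therefore
$$\beta_\delta(g)\le\beta_{\delta/2}(g').\tag{2.1}$$
For this count, there are no exceptional readouts.

**Theorem 2.6 (Persistent Entropy Formula).** *For every hidden map and every $\varepsilon>0$ there is $C_\varepsilon$ such that*
$$\beta_\delta(\Phi_L^{\lambda,\omega})\le C_\varepsilon\,\delta^{1-m}e^{(h_{\rm top}+\varepsilon)L}\tag{2.2}$$
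*for all $n<m$, $\lambda\in\mathbb L_n$, $\omega\in S$, $L\in\mathbb N$ and $0<\delta\le1$. Moreover,*
$$\sup_{n,\lambda,\omega}\ \lim_{\delta\to0}\ \limsup_{L\to\infty}\frac1L\log^+\beta_\delta(\Phi_L^{\lambda,\omega})=h_{\rm top}.\tag{2.3}$$

**Corollary 2.7 (Necessary Depth).** *Let $\Psi\in C^0(Q_n,\mathbb R)$ and $0<\delta\le M$. Suppose that $\Phi=\widetilde W\,F^L\circ\lambda+\tilde b$, with $\lambda\in\mathbb L_n$ and $|\widetilde W|\le M$, satisfies $\|\Phi-\Psi\|_\infty\le\delta/4$. Then for every $\varepsilon>0$,*
$$L\ \ge\ \frac{\log\beta_\delta(\Psi)-(m-1)\log(2M/\delta)-\log C_\varepsilon}{h_{\rm top}+\varepsilon}.$$

*Proof.* Write $\widetilde W=|\widetilde W|\,\omega^\top$. By (2.1), $\beta_\delta(\Psi)\le\beta_{\delta/2}(\Phi)\le\beta_{\delta/(2M)}(\Phi_L^{\lambda,\omega})$. Now apply (2.2). ∎

By (2.3), applied to targets that are themselves networks, $h_{\rm top}$ cannot be replaced here by a smaller number.

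## 3 Critical Points of Augmented Architectures

Fix $R\ge1$ with $|a|\le R$ on $\mathcal K$. The letters $c,C$ denote positive constants that do not depend on $L$, $\lambda$ or $\omega$.

### 3.1 Upper Bound on the Number of Critical Points

Following Chern and Lashof [7], we count critical points as preimages under a Gauss map. The hidden map transports unit normal vectors by
$$\widehat F(a,\xi)=\left(F(a),\ \frac{DF(a)^{-\top}\xi}{|DF(a)^{-\top}\xi|}\right).$$
The following fact about this lift is well known.

**Lemma 3.1.** *The entropy of $\widehat F$ on $\mathcal K\times S$ is at most $h_{\rm top}$.*

*Proof.* By Bowen's inequality [4, Theorem 17], it suffices to show that every fiber $\{a\}\times S$ has entropy zero. Given $\eta>0$, choose finitely many linear forms whose signs determine a unit vector up to an error $\eta$. Pull them back by the linear maps $(DF^k(a))^{-\top}$ for $0\le k\le L$. The resulting $O(L)$ linear forms have $O(L^m)$ sign patterns. Two points of the fiber with the same pattern remain $\eta$-close up to time $L$. Hence separated sets in the fiber grow at most polynomially. ∎

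**Proposition 3.2.** *For every $\varepsilon>0$ there is $C$ such that, for all $n<m$, $\lambda\in\mathbb L_n$ and $L$,*
$$\int_SN_L(\lambda,\omega)\,\mathrm d\omega\le Ce^{(h_{\rm top}+\varepsilon)L}.$$

*Proof.* The network gradient is
$$\nabla\Phi_L^{\lambda,\omega}(x)=W^\top DF^L(\lambda(x))^\top\omega.\tag{3.1}$$
Consider the $(m-1)$-dimensional manifold $Z_\lambda=\lambda(\operatorname{int}Q_n)\times(S\cap\ker W^\top)$. By (3.1), critical points correspond bijectively to the points of $Z_\lambda$ at which the second component of $\widehat F^L$ equals $\omega$. The area formula therefore bounds the integral by a constant times the $(m-1)$-dimensional volume of $\widehat F^L(Z_\lambda)$.

The set $Z_\lambda$ lies in $\mathcal K\times S$ and in an isometric copy of $[-R,R]^n\times S^{m-n-1}$. For each $r$, this copy is covered by a bounded number of maps from $[0,1]^{m-1}$ whose derivatives of orders $1,\dots,r$ have norm at most one. The number of maps does not depend on $\lambda$. Yomdin's estimate (Theorem B.1) and Lemma 3.1 give the claim. ∎

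### 3.2 Existence of Critical Points

A face $Q'$ of $Q_n$ of dimension $j\ge1$ is a copy of $Q_j$. The restriction of $\lambda$ to it is an input layer $\lambda_{Q'}\in\mathbb L_j$. Set
$$M_L(\lambda,\omega)=2^n+\sum_{Q'}N_L(\lambda_{Q'},\omega),$$
where the sum runs over all faces of positive dimension, including $Q_n$ itself.

**Lemma 3.3.** *For every $\lambda$, almost every $\omega$, and all $L$ and $\delta$, we have $\beta_\delta(\Phi_L^{\lambda,\omega})\le M_L(\lambda,\omega)$.*

*Proof.* The gradient (3.1) is linear and surjective as a function of $\omega\in\mathbb R^m$. Its zero set in $\mathbb R^n\times\mathbb R^m$ is therefore a manifold of dimension $m$. As in [18], Sard's theorem shows that all critical points are non-degenerate for almost every $\omega$. The part of the zero set above $\partial Q_n$ has dimension $m-1$, so for almost every $\omega$ no critical point lies on $\partial Q_n$. Both properties are invariant under scaling of $\omega$.

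Apply this to every face and every $L$. For almost every $\omega\in S$, each $\Phi_L^{\lambda,\omega}$ is then a Morse function on the manifold with corners $Q_n$. Each vertex and each critical point of a face contributes at most one cell to the sublevel sets [14]. Thus $\dim H_*(\{\Phi_L^{\lambda,\omega}\le t\})\le M_L(\lambda,\omega)$ for all regular values $t$. The maps in Definition 2.5 factor through such groups. ∎

We now describe the folding that linear readouts will detect.

**Definition 3.4 (Sheets).** A continuous map $H:Q_n\to\mathbb R^m$ *has $N$ sheets of radius $\rho$ at $y\in\mathbb R^m$* if there are pairwise disjoint closed topological $n$-balls $D_1,\dots,D_N\subset Q_n$ and points $x_i\in D_i$ such that $|H(x_i)-y|\le\rho$, and $|H-y|>2\rho$ on each boundary sphere $\partial D_i$.

The next theorem is the central step. Its proof treats the readout as an additional variable, a device from Agrachev's work on quadratic maps [1]. It then uses a persistent Mayer–Vietoris argument of the type developed by Buhovsky et al. [5].

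**Theorem 3.5 (Linear Readouts Detect Sheets).** *Let $H:Q_n\to\mathbb R^m$ have $N$ sheets of radius $\rho$ at $y$, and let $|H-y|\le R'$ with $R'\ge\rho$. Then there is $\omega\in S$ with*
$$\beta_{2^{-m}\rho}(\omega^\top H)\ \ge\ c_m\,(\rho/R')^{m-1}N,$$
*where $c_m>0$ depends only on $m$.*

*Proof.* Put $v=H-y$. For an open set $U\subset S$, define
$$Z_t(U)=\{(x,\omega)\in Q_n\times U:\ \omega^\top v(x)<t\},$$
$$r_\delta(U)=\sup_t\ \operatorname{rank}\bigl(H_*(Z_t(U))\to H_*(Z_{t+\delta}(U))\bigr).$$

*Step 1: $r_\rho(S)\ge N$.* Let $X=\{x_1,\dots,x_N\}$. The classes $[D_i]$ form a basis of $H_n(\mathbb R^n,\mathbb R^n\setminus X)$. The boundary map is injective on this group, because $H_n(\mathbb R^n)=0$. Hence the cycles $\partial D_i$ are independent in $H_{n-1}(\mathbb R^n\setminus X)$.

These cycles lie in $\{|v|>2\rho\}$, and $\{|v|>\rho\}$ avoids $X$. So the inclusion $\{|v|>2\rho\}\subset\{|v|>\rho\}$ has rank at least $N$ in homology. It factors as
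$$\{|v|>2\rho\}\longrightarrow Z_{-2\rho}(S)\subset Z_{-\rho}(S)\longrightarrow\{|v|>\rho\},$$
where the first map is $x\mapsto(x,-v(x)/|v(x)|)$ and the last is the projection. This proves Step 1.

*Step 2: a gluing inequality.* For open sets $U,U'\subset S$, we claim that
$$r_{2\delta}(U\cup U')\le r_\delta(U)+r_\delta(U')+r_\delta(U\cap U').\tag{3.2}$$
Compose the Mayer–Vietoris boundary map on $H_*(Z_t(U\cup U'))$ with the passage from level $t$ to level $t+\delta$. The kernel of this composition has codimension at most $r_\delta(U\cap U')$. By naturality and exactness, the image of the kernel at level $t+\delta$ comes from $H_*(Z_{t+\delta}(U))\oplus H_*(Z_{t+\delta}(U'))$. Its image at level $t+2\delta$ therefore has dimension at most $r_\delta(U)+r_\delta(U')$. This proves (3.2).

Since $r_\delta$ is non-increasing in $\delta$, induction on $k$ gives
$$r_{2^{k-1}\delta}(U_1\cup\dots\cup U_k)\le\sum_{\varnothing\ne J\subset\{1,\dots,k\}}r_\delta\Bigl(\bigcap_{j\in J}U_j\Bigr).\tag{3.3}$$

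*Step 3: a cover of the sphere.* Set $\delta=2^{1-m}\rho$ and $\eta=\delta/(4R')$. Triangulate $S$ with at most $C_m\eta^{1-m}$ simplices of diameter at most $\eta/2$, and pass to the barycentric subdivision. For $j=1,\dots,m$, let $U_j$ be the union of the open stars of the barycenters of the original $(j-1)$-simplices. These $m$ sets cover $S$.

A simplex of the subdivision has at most one vertex of each type $j$. Consequently, each intersection in (3.3) is a disjoint union of open stars of simplices of the subdivision. These stars are contractible and have diameter at most $\eta$, and there are at most $C'_m\eta^{1-m}$ of them in total.

Let $U$ be such a star and choose $\omega_U\in U$. Since $R'\eta=\delta/4$,
$$Z_t(U)\subset\{\omega_U^\top v<t+\delta/4\}\times U\subset\{\omega_U^\top v<t+3\delta/4\}\times U\subset Z_{t+\delta}(U).$$
As $U$ is contractible, $r_\delta(U)\le\beta_{\delta/2}(\omega_U^\top v)=\beta_{\delta/2}(\omega_U^\top H)$. Step 1 and (3.3) now give
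$$N\le r_\rho(S)\le C_m'\,\eta^{1-m}\max_U\beta_{\delta/2}(\omega_U^\top H),$$
which is the assertion. ∎

By (2.1) and Lemma 3.3, one good readout produces a whole spherical cap of good readouts.

**Corollary 3.6.** *Suppose that $F^L\circ\lambda$ has $N$ sheets of radius $\rho\le1$ at a point of $\mathcal K$. Then there is a cap in $S$ of measure at least $c\rho^{m-1}$ on which, almost everywhere,*
$$M_L(\lambda,\omega)\ \ge\ \beta_{2^{-m-1}\rho}(\Phi_L^{\lambda,\omega})\ \ge\ c\rho^{m-1}N .$$
*The constant $c$ depends only on $m$ and $R$.*

*Proof.* Apply Theorem 3.5 with $R'=2R$, and take the cap of radius $2^{-m}\rho/(4R)$ around the resulting readout. ∎

The last ingredient states that entropy produces sheets. Ruelle's inequality, applied to $F$ and its inverse, shows that an ergodic measure of positive entropy has both a positive and a negative Lyapunov exponent. Its number $u$ of positive exponents thus satisfies $1\le u<m$.

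**Proposition 3.7 (Existence of Sheets).** *Let $\mu$ be ergodic with $u$ positive exponents, and let $0<\varepsilon<h_\mu$. There are $(W_0,b_0)\in\mathbb L_u$, an open neighborhood $\mathcal B\subset\mathbb L_u$ of it, an infinite set $\mathcal T\subset\mathbb N$, and radii $\rho_L\le1$ with the following properties.*

(a) *The radius $\rho_L$ is constant on $\mathcal T$, and $\rho_L\ge e^{-\varepsilon L}$ for all large $L$.*

(b) *For all large $L$ and all $\lambda=(W,b)\in\mathcal B$ with $|b-b_0|\le e^{-\varepsilon L}$, the map $F^L\circ\lambda$ has at least $e^{(h_\mu-\varepsilon)L}$ sheets of radius $\rho_L$ at some point of $\mathcal K$.*

(c) *If $\mu$ is hyperbolic, then (b) holds for all $\lambda\in\mathcal B$, without the restriction on $b$.*

*Proof.* See Appendix A. ∎

### 3.3 Proofs of the Main Theorems

*Proof of Theorem 2.3.* By Proposition 3.2, the set $\{\omega:N_L(\lambda,\omega)>e^{(h_{\rm top}+2\varepsilon)L}\}$ has measure at most $Ce^{-\varepsilon L}$. The Borel–Cantelli lemma gives (a). Integrating Proposition 3.2 over $\lambda$ gives the upper bound in (c).

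The lower bounds are trivial if $h_{\rm top}=0$. Otherwise, the variational principle provides ergodic measures $\mu$ whose entropy is positive and arbitrarily close to $h_{\rm top}$. Apply Proposition 3.7 to such a measure.

For (b), take $\lambda=(W_0,b_0)$. For each large $L\in\mathcal T$, Corollary 3.6 gives a cap of measure at least $c$ on which, almost everywhere,
$$M_L(\lambda,\omega)\ge\beta_{\delta_0}(\Phi_L^{\lambda,\omega})\ge c\,e^{(h_\mu-\varepsilon)L}.\tag{3.4}$$
Here $c$ and $\delta_0>0$ do not depend on $L$. The readouts lying in infinitely many of these caps form a set of measure at least $c$. For almost every such readout, some face $Q'$ satisfies $\gamma(\lambda_{Q'},\omega)\ge h_\mu-\varepsilon$. There are finitely many faces, so one of them works for a set of positive measure. This proves (b).

For (c), the input layers admitted in Proposition 3.7(b) have measure at least $ce^{-m\varepsilon L}$. Corollary 3.6 gives, for all large $L$,
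$$\int_{\mathbb L_u}\int_SM_L\,\mathrm d\omega\,\mathrm d\lambda\ \ge\ c\,e^{-m\varepsilon L}\rho_L^{2(m-1)}e^{(h_\mu-\varepsilon)L}\ \ge\ c\,e^{(h_\mu-3m\varepsilon)L}.$$
For a face of dimension $j$, the map $\lambda\mapsto\lambda_{Q'}$ is a linear surjection that sends the bounded set $\mathbb L_u$ into $\mathbb L_j$. It therefore pushes Lebesgue measure on $\mathbb L_u$ forward to a measure of bounded density. Hence the double integral is at most $C\bigl(1+\sum_{j\le u}\overline N_j(L)\bigr)$. Letting $\varepsilon\to0$ and $h_\mu\to h_{\rm top}$ completes the proof. ∎

*Proof of Theorem 2.4.* We may assume $\varepsilon<h_\mu$. By Proposition 3.7(c), the argument around (3.4) applies to every $\lambda\in\mathcal B$. By Fubini's theorem, there is a face $Q'$ for which $\{(\lambda,\omega):\gamma(\lambda_{Q'},\omega)\ge h_\mu-\varepsilon\}$ has positive measure. Preimages of null sets under linear surjections are null, so (a) follows.

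For (b), fix $\lambda\in\mathcal B$ and a large $L$. The sheets are $N\ge e^{(h_\mu-\varepsilon)L}$ disjoint intervals. Each contains two points whose images under $F^L\circ\lambda$ differ by a vector $v_i$ with $|v_i|\ge\rho_L$. The network is monotone between consecutive critical points and takes values in $[-R,R]$. Estimating its total variation in two ways gives
$$2R\,(N_L(\lambda,\omega)+1)\ge\sum_{i=1}^N|\omega^\top v_i|.\tag{3.5}$$
For each $i$, the event $|\omega^\top v_i|<\rho_LL^{-2}$ has probability at most $CL^{-2}$. By Markov's inequality, it occurs for more than half of the indices with probability at most $2CL^{-2}$. By the Borel–Cantelli lemma, for almost every $\omega$ the right-hand side of (3.5) is eventually at least $N\rho_L/(2L^2)$. The lower growth rate is thus at least $h_\mu-2\varepsilon$, and $\varepsilon$ was arbitrary. ∎

*Proof of Theorem 2.6.* By (2.1) and Lemma 3.3, we have $\beta_\delta(\Phi_L^{\lambda,\omega})\le M_L(\lambda,\omega')$ for almost every $\omega'$ with $|\omega'-\omega|\le\delta/(4R)$. Integrate over this cap and apply Proposition 3.2 to every face. This proves (2.2), and hence the upper bound in (2.3). The lower bound follows from (3.4), using a readout for which it holds infinitely often. ∎

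## 4 Special Architectures

For the smallest widths, hyperbolicity is automatic and a single input suffices.

**Corollary 4.1.** *Suppose that $m=2$, or that $F$ comes from an autonomous neural ODE with $m=3$. For every $\varepsilon>0$ there is a non-empty open set of $\lambda\in\mathbb L_1$ such that, for each of them and almost every $\omega$,*
$$h_{\rm top}-\varepsilon\le\liminf_{L\to\infty}\frac1L\log^+N_L(\lambda,\omega)\le\limsup_{L\to\infty}\frac1L\log^+N_L(\lambda,\omega)\le h_{\rm top}.$$
*For an autonomous neural ODE with $m=2$, we have $\gamma(\lambda,\omega)=0$ for every $\lambda$ and almost every $\omega$.*

*Proof.* An ergodic measure of positive entropy has a positive and a negative exponent. In the autonomous case it also has a zero exponent (Appendix B). In the two stated cases, it is therefore hyperbolic with $u=1$, and Theorems 2.3(a) and 2.4(b) apply. For an autonomous planar equation, no such measure exists, so $h_{\rm top}=0$. ∎

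The Lorenz system has a trapping ellipsoid and positive entropy [11]. As an autonomous neural ODE with $m=3$, it thus creates exponentially many critical points. For MLPs, width two is already enough.

**Example 4.2.** On $\mathcal K=[-5,5]\times[-2,2]$, consider the layer
$$F(a)=\bigl(2\tanh(10a_1-10+a_2)-2\tanh(10a_1-30),\ \ \tanh(10a_1-30)\bigr).$$
Both weight matrices are invertible. For $|a_2|\le1$, the first component is below $1/2$ if $a_1\in\{1/2,7/2\}$, and above $7/2$ if $a_1=2$.

Call a path a *crossing* if it lies in $\{|a_2|\le1\}$ and joins the lines $a_1=1/2$ and $a_1=7/2$. The image of a crossing contains two crossings. For $\lambda(x)=(2+2x,0)$, the path $F^L\circ\lambda$ therefore contains $2^L$ crossings. Each contributes at least $3|\omega_1|-2|\omega_2|$ to the total variation of the network. As in (3.5), we obtain $\gamma(\lambda,\omega)\ge\log2$ whenever $3|\omega_1|>2|\omega_2|$. In particular, $h_{\rm top}\ge\log2$.

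The null set in Theorem 2.3(a) cannot be omitted, even among networks that are Morse functions at every depth. The next example is in the spirit of Arnold's examples of fast growth [2].

**Example 4.3.** Let $(A_L)$ be any sequence of positive integers. We construct a smooth function $\psi$ supported in $[1,3]$, with integral zero, such that each $2^{-L}$ is a regular value with at least $A_L$ preimages.

Start at $1$ with a smooth increasing staircase whose plateaus have heights $2^{-L}$ and accumulate at $1$. Let the $L$-th plateau and its adjacent transitions have lengths comparable to $L^{-2}$. On the $L$-th plateau, add a small multiple of a polynomial with $2A_L+1$ simple zeros there, negative to their left and positive to their right, and cut it off just outside the plateau. Sufficiently small multiples preserve smoothness. After the staircase, let $\psi$ rise to $1$, descend with non-zero derivative, and end with a negative bump.

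Put $g(s)=\int_1^s\psi$ and $F(a)=(a_1/4,\ a_2/2+g(a_1))$, with $\mathcal K=[-4,4]\times[-M,M]$ and $M$ large. All orbits in $\mathcal K$ converge uniformly to the origin, so $h_{\rm top}=0$. For $\lambda(x)=(2+x,0)$ and $\omega=(-2,1)/\sqrt5$, however,
$$\sqrt5\,(\Phi_L^{\lambda,\omega})'(x)=2^{1-L}\bigl(\psi(2+x)-2^{-L}\bigr).$$
Every $\Phi_L^{\lambda,\omega}$ is thus a Morse function with at least $A_L$ critical points.

## 5 Conclusion and Outlook

Augmentation decides whether a network can have critical points, and the entropy of the hidden dynamics decides how fast depth creates them. Conversely, Theorem 2.3(c) recovers the topological entropy of every hidden map from Morse theory with affine inputs and linear readouts alone. The count also separates the two types of network: exponential growth for a positive measure of readouts begins at width two for weight-tied MLPs and at dimension three for autonomous neural ODEs.

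Three questions remain open. First, our formula optimizes over the input dimension and does not give the rate for each fixed $n$. Second, without hyperbolicity we obtain nearly maximal growth in the mean and for suitably chosen input layers, but we do not know whether it holds on a set of positive measure in $\mathbb L_n\times S$. Third, we have assumed that the hidden dynamics repeats. For layers that vary with depth, the entropy of the corresponding non-autonomous system is the natural candidate for the rate.

## References

[1] A. A. Agrachev. Topology of quadratic maps and Hessians of smooth maps. *J. Soviet Math.* 49 (1990).

[2] V. I. Arnold. Dynamics of complexity of intersections. *Bol. Soc. Brasil. Mat.* 21 (1990).

[3] M. Bianchini, F. Scarselli. On the complexity of neural network classifiers. *IEEE Trans. Neural Netw. Learn. Syst.* 25 (2014).

[4] R. Bowen. Entropy for group endomorphisms and homogeneous spaces. *Trans. Amer. Math. Soc.* 153 (1971).

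[5] L. Buhovsky, J. Payette, I. Polterovich, L. Polterovich, E. Shelukhin, V. Stojisavljević. Coarse nodal count and topological persistence. arXiv:2206.06347.

[6] K. Bu, Y. Zhang, Q. Luo. Depth-width trade-offs for neural networks via topological entropy. arXiv:2010.07587.

[7] S.-S. Chern, R. K. Lashof. On the total curvature of immersed manifolds. *Amer. J. Math.* 79 (1957).

[8] V. Chatziafratis, S. G. Nagarajan, I. Panageas, X. Wang. Depth-width trade-offs for ReLU networks via Sharkovsky's theorem. *ICLR* (2020).

[9] E. Çineli. A generalized pseudo-rotation with positive topological entropy. arXiv:2310.14761.

[10] E. Çineli, V. L. Ginzburg, B. Z. Gürel. Topological entropy of Hamiltonian diffeomorphisms: a persistence homology and Floer theory perspective. *Math. Z.* 308 (2024).

[11] Z. Galias, P. Zgliczyński. Computer assisted proof of chaos in the Lorenz equations. *Physica D* 115 (1998).

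[12] B. Gharesifard. On the topology of neural network superlevel sets. arXiv:2603.02973.

[13] M. Brin, A. Katok. On local entropy. In *Geometric Dynamics*, Lecture Notes in Math. 1007, Springer, 1983.

[14] M. Goresky, R. MacPherson. *Stratified Morse Theory*. Springer, 1988.

[15] M. Gromov. Entropy, homology and semialgebraic geometry. *Astérisque* 145–146 (1987).

[16] A. Katok, B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*, with a supplement by A. Katok and L. Mendoza. Cambridge University Press, 1995.

[17] O. S. Kozlovski. An integral formula for topological entropy of $C^\infty$ maps. *Ergodic Theory Dynam. Systems* 18 (1998).

[18] C. Kuehn, S.-V. Kuntz. Analysis of the geometric structure of neural networks and neural ODEs via Morse functions. *Adv. Comput. Math.*, doi:10.1007/s10444-025-10273-5; arXiv:2405.09351.

[19] S. V. Kurochkin. Neural network with smooth activation functions and without bottlenecks is almost surely a Morse function. *Comput. Math. Math. Phys.* 61 (2021).

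[20] F. Ledrappier, L.-S. Young. The metric entropy of diffeomorphisms, Part I. *Ann. of Math.* 122 (1985).

[21] P. Lezeau, M. Lotz. Tubular neighbourhoods of Pfaffian sets and applications to neural networks. arXiv:2607.08370.

[22] M. Meiwes. On the barcode entropy of Lagrangian submanifolds. arXiv:2401.07034.

[23] S. E. Newhouse. Entropy and volume. *Ergodic Theory Dynam. Systems* 8* (1988).

[24] R. S. Palais. Extending diffeomorphisms. *Proc. Amer. Math. Soc.* 11 (1960).

[25] Y. Yomdin. Volume growth and entropy. *Israel J. Math.* 57 (1987).

## Appendix A. Construction of Sheets

We prove Proposition 3.7. The method is a variant of Newhouse's proof that entropy forces volume growth [23], arranged to give disjoint balls in one affine input cube.

We use the charts of Theorem B.2, with $\eta$ so small that
$$14(m+1)\eta\le\varepsilon,\qquad \eta\le\chi/2,\qquad e^\chi-2\eta\ge e^\eta .$$
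Write chart points as $z=(p,q)$ with $p\in V^u$ and $q\in V^c\oplus V^s$. A *graph* is the graph of a $1$-Lipschitz map from a closed ball in $V^u$ to $V^c\oplus V^s$.

**Lemma A.1.** *Let $a\in\Gamma$, $0<r\le1/4$ and $r_k=r/\ell(F^ka)$. Let $z_k=(p_k,q_k)$, $0\le k\le L$, be a chart orbit along $a$ with $\|z_k\|\le r_k$. Let $G_0$ be the graph of $g_0$ over $B(p_0,r_0)$, and assume*
$$\|g_0(p_0)-q_0\|\le e^{-4\eta L}r_0.$$
*Then there are graphs $G_k$ over $B(p_k,r_k)$, contained in $\{\|z\|\le3r_k\}$, such that $G_{k+1}\subset F_{F^ka}(G_k)$ for $0\le k<L$.*

*Proof.* We construct the maps $g_k$ inductively, together with the bound $d_k:=\|g_k(p_k)-q_k\|\le e^{3\eta k}d_0$. This bound implies $d_k\le e^{-\eta k}r_0\le r_k$. Hence $G_k$ lies in $\{\|z\|\le3r_k\}$, which is inside the chart.

Let $\pi(p)$ be the $V^u$-component of $F_{F^ka}(p,g_k(p))$. It is the sum of a linear map that expands by at least $e^\chi$ and an $\eta$-Lipschitz map. So $\pi$ expands distances by at least $e^\chi-\eta$. By the contraction principle, its image contains $B(\pi(p_k),(e^\chi-\eta)r_k)$. Since $|\pi(p_k)-p_{k+1}|\le\eta d_k\le\eta r_k$ and $r_{k+1}\le e^\eta r_k$, the image contains $B(p_{k+1},r_{k+1})$.

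The other component has Lipschitz constant at most $e^\eta+\eta\le e^\chi-\eta$. The image of $G_k$ is thus the graph of a $1$-Lipschitz map, and we let $g_{k+1}$ be its restriction to $B(p_{k+1},r_{k+1})$. Comparing with the image of $(p_k,g_k(p_k))$ gives
$$d_{k+1}\le(e^\eta+\eta)d_k+\eta d_k\le e^{3\eta}d_k.\qquad∎$$

*Proof of Proposition 3.7.*

*Step 1: a set with uniform estimates.* Let $B_L(a,s)$ be the set of points whose orbits stay within distance $s$ of the orbit of $a$ at times $0,\dots,L$. Choose $r\le1/4$ so small that the $8\sqrt m\,r$-neighborhood of $F(\mathcal K)$ lies in $\operatorname{int}\mathcal K$, and that the lower limit in (B.1), with $s=9r$, exceeds $h_\mu-\eta$ on a set of positive measure. Choose $\ell_0$ so that $\{\ell\le\ell_0\}$ meets this set in positive measure. Replace $\ell$ by $\max\{\ell,\ell_0\}$, which preserves Theorem B.2.

By Birkhoff's theorem and countable additivity, there are $L_0$ and a set $A\subset\Gamma\cap\{\ell=\ell_0\}$ of positive measure such that, for all $a,a'\in A$:

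1. $\mu(B_L(a,9r))\le e^{-(h_\mu-\eta)L}$ for all $L\ge L_0$;
2. for every $K\ge L_0$ there is $L\in[K,2K]$ with $\ell(F^La)=\ell_0$;
3. $\|P_a^{-1}P_{a'}-\mathrm{Id}\|\le1/40$;
4. in the autonomous case, $|f(a)|$ is bounded below by a positive constant.

For property 3, partition the bounded set of matrices $P_a$ into finitely many small pieces and keep one of positive measure.

A finite measure on $\mathbb R^m$ has upper local dimension at most $m$ almost everywhere. So we can choose $b_0\in A$ with $\mu(A\cap B(b_0,s))\ge s^{m+1}$ for all small $s$.

*Step 2: separated orbits near $b_0$.* Let $K$ be large. By property 2, there is $L\in[K,2K]$ for which the points $a\in A\cap B(b_0,e^{-10\eta K})$ with $\ell(F^La)=\ell_0$ have measure at least $e^{-10(m+1)\eta K}/(K+1)$. Let $\mathcal T$ be the set of these times. For $L\in\mathcal T$, let $A_L$ be such a set of points and put $\Lambda_L=\ell_0$. For all other $L$, put $A_L=A\cap B(b_0,e^{-5\eta L})$ and $\Lambda_L=\ell_0e^{\eta L}$. For all large $L$, we then have
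$$A_L\subset B(b_0,e^{-5\eta L}),\qquad \mu(A_L)\ge e^{-11(m+1)\eta L},\qquad \ell\circ F^L\le\Lambda_L\ \text{ on }A_L.$$

Let $E_L\subset A_L$ be a maximal set such that any two of its orbits are more than $9r$ apart at some time $k\le L$. The sets $B_L(a,9r)$ with $a\in E_L$ cover $A_L$. By property 1,
$$\#E_L\ge e^{(h_\mu-\eta-11(m+1)\eta)L}.\tag{A.1}$$

*Step 3: the input cube is a graph in the charts.* Put $r_0=r/\ell_0$ and $W_0=4r_0P_{b_0}|_{V^u}$, where $V^u$ is identified with $\mathbb R^u$. Let
$$\mathcal B=\{(W,b):\|W-W_0\|<\kappa,\ |b-b_0|<\kappa\},$$
where $\kappa>0$ is small and independent of $L$. Then $\mathcal B\subset\mathbb L_u$. For $\lambda\in\mathcal B$ and $a\in E_L$, define
$$\zeta(p)=P_a^{-1}\bigl(\lambda(p/(4r_0))-a\bigr)=(p,0)+e(p),\qquad |p|\le4r_0.$$
By property 3, $\operatorname{Lip}e\le1/20$ for small $\kappa$. Moreover, $\|e(0)\|\le\ell_0|b-a|$.

We use the following consequence of the contraction principle. If $\operatorname{Lip}e\le1/10$ and $\|e(0)\|\le r_0$, then the part of the image of $\zeta$ above $B(0,2r_0)$ is the graph of a $1$-Lipschitz map $g$ with $\|g(0)\|\le2\|e(0)\|$.

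In the situation of (b), we have $|b-a|\le2e^{-5\eta L}$. Hence $\|g(0)\|\le e^{-4\eta L}r_0$ for large $L$, and Lemma A.1 applies with $z_k=0$.

*Step 4: the hyperbolic case.* Now let $\mu$ be hyperbolic and let $\lambda\in\mathcal B$ be arbitrary. We treat an autonomous equation with flow $\varphi_t$. If there is no zero exponent, the same argument applies with $t=0$ and without the variable $\tau$.

The vector $P_a^{-1}f(a)$ spans $V^c$, and its norm is bounded below by property 4. For $\tau=tP_a^{-1}f(a)$, put
$$\Theta(\tau,z)=P_a^{-1}\bigl(\varphi_t(a+P_az)-a\bigr).$$
The map $\Theta(\tau,z)-z-\tau$ vanishes at the origin together with its derivative. It is therefore $1/10$-Lipschitz on a ball whose radius does not depend on $a\in A$.

With the stable graph $w_a$ of Theorem B.2, consider
$$(p,\tau,y)\longmapsto\zeta(p)-\Theta\bigl(\tau,\,y+w_a(y)\bigr),\qquad (p,\tau,y)\in V^u\oplus V^c\oplus V^s.$$
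On a ball of fixed radius, this map differs from the isometry $(p,\tau,y)\mapsto(p,-\tau,-y)$ by a $1/2$-Lipschitz map. Its value at the origin is $e(0)$, and $\|e(0)\|\le2\ell_0\kappa$ for large $L$. For small $\kappa$, the contraction principle gives a zero of norm at most $4\ell_0\kappa$. The corresponding time satisfies $|t|\le C\kappa$.

Let $z_0=y+w_a(y)$ at this zero. By Theorem B.2(c), its chart orbit satisfies $\|z_k\|\le e^{-\chi k/2}r_0\le r_k$. The point $z_0$ lies on the chart image of $\varphi_{-t}\circ\lambda$. For small $\kappa$, the map $\varphi_{-t}$ is $C^1$-close to the identity, so this image again has the form of Step 3, with $\operatorname{Lip}e\le1/10$ and $\|e(0)\|\le r_0$. It contains a graph over $B(p_0,r_0)$ that passes through $z_0$. Lemma A.1 applies to this graph.

*Step 5: the sheets.* In Step 3, and when there is no zero exponent, read $\varphi_t$ as the identity. In all cases we may assume that, near $\mathcal K$, the map $\varphi_t$ moves points by at most $r$ and contracts distances by at most a factor of two. It commutes with $F$.

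For $a\in E_L$, pull the graph $G_L$ back through the chart maps and through $\varphi_{-t}\circ\lambda$. All these maps are continuous and injective, so the result is a closed topological $u$-ball $D_a\subset Q_u$. By Lemma A.1, the set $F^k(\lambda(D_a))$ lies within distance $4r$ of $F^ka$ for all $k\le L$. The orbits from $E_L$ are $9r$-separated, so the balls $D_a$ are pairwise disjoint.

Let $x_a\in D_a$ correspond to the point of $G_L$ above $p_L$. This point has chart distance $r_L$ from the boundary of $G_L$. Hence, for $x\in\partial D_a$,
$$|F^L(\lambda(x))-F^L(\lambda(x_a))|\ge\frac{r_L}{2\ell(F^La)}\ge4\rho_L,\qquad\text{where }\ \rho_L:=\frac r{8\Lambda_L^2}.$$
These radii satisfy (a).

Cover $\mathcal K$ by $C\rho_L^{-m}$ balls of radius $\rho_L$ with centers in $\mathcal K$. One of them contains at least $c\rho_L^m\,\#E_L$ of the points $F^L(\lambda(x_a))$. The corresponding balls $D_a$ are sheets of radius $\rho_L$ at its center. By (A.1), for large $L$ their number is at least
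$$e^{(h_\mu-14(m+1)\eta)L}\ge e^{(h_\mu-\varepsilon)L}.$$
This proves (b) and (c). ∎

## Appendix B. Results from Smooth Ergodic Theory

The restriction of $F$ to a large closed ball extends to a diffeomorphism of the sphere $\mathbb R^m\cup\{\infty\}$ [24]. Results about diffeomorphisms of closed manifolds therefore apply to invariant measures on $\mathcal K$. These measures are supported in $F(\mathcal K)$. For the variational principle and Ruelle's inequality, which bounds $h_\mu$ by the sum of the positive exponents, see [16].

**Theorem B.1 (Yomdin [25], see also [15]).** *Let $G$ be a $C^\infty$ map near a compact set $Y\subset\mathbb R^d$ with $G(Y)\subset Y$, and let $l\in\mathbb N$ and $\varepsilon>0$. There are $r$ and $C$ with the following property. For every smooth $\psi:[0,1]^l\to\mathbb R^d$ whose derivatives of orders $1,\dots,r$ have norm at most one, and for every $L$,*
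$$\int_{\psi^{-1}(Y)}\operatorname{Jac}(G^L\circ\psi)\le Ce^{(h_{\rm top}(G|_Y)+\varepsilon)L}.$$

This is the local volume estimate of [25, Theorem 1.8], summed over a spanning set of $Y$. The constants in that estimate depend on $\psi$ only through the bound on its derivatives. To reach the compact setting of [25], cut off $G$ outside a neighborhood of $Y$ and view it as a map of a large torus.

Let $\mu$ be ergodic with $h_\mu>0$. The theorem of Brin and Katok [13] states that, for $\mu$-almost every $a$,
$$\lim_{s\to0}\ \liminf_{L\to\infty}\ -\frac1L\log\mu(B_L(a,s))=h_\mu.\tag{B.1}$$

Split $\mathbb R^m=V^u\oplus V^c\oplus V^s$ into coordinate subspaces whose dimensions are the numbers of positive, zero and negative exponents. Let $\|z\|$ be the maximum of the Euclidean norms of the three components. Fix $\chi>0$ smaller than the modulus of every non-zero exponent.

**Theorem B.2 (Lyapunov Charts; [20, Section 2], [16, Theorem 6.2.8 and Supplement]).** *For every sufficiently small $\eta>0$ there are an invariant set $\Gamma\subset F(\mathcal K)$ of full measure, a measurable function $\ell:\Gamma\to[1,\infty)$, and measurable linear isomorphisms $P_a:(\mathbb R^m,\|\cdot\|)\to(\mathbb R^m,|\cdot|)$ with the following properties.*

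(a) *We have $\ell(F^{\pm1}a)\le e^\eta\ell(a)$, $\|P_a\|\le1$ and $\|P_a^{-1}\|\le\ell(a)$. The map $P_a$ sends $V^u,V^c,V^s$ to the unstable, center and stable Oseledets spaces at $a$.*

(b) *On $\{\|z\|\le1/\ell(a)\}$, the chart map*
$$F_a(z)=P_{Fa}^{-1}\bigl(F(a+P_az)-F(a)\bigr)$$
*is the sum of an $\eta$-Lipschitz map and a linear map $A^u\oplus A^c\oplus A^s$ with $\|(A^u)^{-1}\|\le e^{-\chi}$, $\|A^s\|\le e^{-\chi}$ and $\|(A^c)^{\pm1}\|\le e^\eta$.*

(c) *Call a sequence with $z_{k+1}=F_{F^ka}(z_k)$ a chart orbit along $a$. There is a $1/10$-Lipschitz map $w_a$ from the ball of radius $1/(4\ell(a))$ in $V^s$ to $V^u\oplus V^c$, with $w_a(0)=0$, such that every chart orbit starting on its graph satisfies $\|z_k\|\le e^{-\chi k/2}\|z_0\|$ for all $k\ge0$.*

Finally, let $F$ be the time-one map of an autonomous vector field $f$. The zeros of $f$ are fixed points, so they form a null set for an ergodic measure of positive entropy. For $a\in\Gamma$, the vectors $DF^k(a)f(a)=f(F^ka)$ are bounded over $k\in\mathbb Z$. Hence $f(a)$ is almost everywhere a non-zero vector in the center Oseledets space.
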